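# Path Diversity over Gilbert–Elliott Paths with Bounded Parameters: Exact Asymptotics and Near-Optimal Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$ packets of an $[N,K]$ Maximum Distance Separable (MDS) code are split over $L$ independent Gilbert–Elliott paths and are evenly spaced on each path. Fashandi, Oveis Gharan and Khandani found the best split for large $L$, under a continuous approximation and up to a factor $e^{o(L)}$ in the probability of irrecoverable loss. We study the exact packet-level problem, with a bandwidth limit on every path.

First, let the path types, their proportions and their finite bandwidths be fixed, and let $N$ and $K$ be proportional to $L$. If the optimal loss exponent is positive, then for all large $L$ every optimal allocation obeys a water-filling rule exactly. We also determine the minimum loss probability up to a factor $1+o(1)$. Its exponent is strictly smaller than the continuous approximation predicts.

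Second, let $L$, $N$ and the bandwidths be arbitrary, and let all paths be allowed to differ. If the transition rates per block and the code rate lie between positive constants, an allocation within a factor $1+\epsilon$ of the minimum loss probability can be found deterministically in $2^{O(\log^4(1/\epsilon))}\mathrm{poly}(N,L)$ operations. With unrestricted transition rates, even a factor $2^L$ is NP-hard to achieve.

## I. Introduction

Packet losses come in bursts, and one burst can defeat a block of *Forward Error Correction* (FEC). Spreading the block over independent paths reduces this risk. The sender must then solve the *rate allocation* problem: choose the number of packets on each path so as to minimize the probability of irrecoverable loss, $P_E$.

Nguyen and Zakhor [2] solved the case of two paths by exhaustive search. The work closest to ours is that of Fashandi, Oveis Gharan and Khandani [1]. They replace the loss count of a path by a multiple of the time it spends in the bad state. For a fixed set of path types with sufficient bandwidth, their main theorem [1, Theorem II] gives the best exponent of $P_E$ in $L$, and an allocation that attains it. Binding bandwidth limits are treated when all paths have the same loss statistics. For finite $L$, they propose a polynomial-time heuristic whose guarantee [1, Theorem III] is again asymptotic and exponential in scale. Other allocation and scheduling schemes for such paths appear in [3], [4]. We know of no worst-case approximation ratio for any of these schemes.

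If a path never changes state within a block, the problem becomes that of distributed storage allocation, where even spreading need not be optimal [5]. For that problem, Ntranos, Caire and Dimakis [6] optimize large deviation bounds, and Daskalakis *et al.* [7] give an approximation scheme with *additive* error $\epsilon$ and running time $\mathrm{poly}(L)2^{\mathrm{poly}(1/\epsilon)}$. The schemes for stochastic knapsack in [8], [9] and the covers for sums of integer variables in [10], [11] also have additive error. Since $P_E$ is typically exponentially small in $L$, these guarantees do not separate good allocations from bad ones.

In this work, we use the exact packet-level model, allow bandwidth limits, and measure error *relative* to the optimum.

1. For fixed path types with finite bandwidths, $N$ and $K$ proportional to $L$, and a positive exponent, every optimal allocation is a water-filling allocation once $L$ is large. We find both the exponent and the prefactor of the minimum of $P_E$ (Theorem I). The solution of [1, Theorem II] is recovered in the limit of many packets per path (Corollary I).
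2. For any finite set of paths, with transition rates per block and code rate between positive constants, we give an efficient $(1+\epsilon)$-approximation scheme (Theorem II). In particular, one polynomial-time algorithm has ratio $1+o(1)$ uniformly over these instances.
3. The restriction on the transition rates cannot be dropped unless P = NP (Theorem III).

Several of our tools are borrowed. Exponential tilting and the form of the prefactor go back to Cramér and to Bahadur and Ranga Rao [12]. Greedy allocation for concave objectives is classical [13]. Treating a few dominant summands separately follows Servedio's critical index, as used in [7], [9]. Matching moments by dynamic programming is from [9], [10], and the use of Taylor coefficients of the logarithm of the Fourier transform is from [11]. Geometric trimming of lists is as in [14]. The new ingredients are a concavity property of the sampled channel, and a Fourier comparison with relative error that is uniform in the number of packets per path.

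Section II gives the model, and Section III studies a single path. Section IV analyzes many paths, Section V presents the algorithm, and Section VI concludes. The proofs are in the appendices.

## II. System Modeling and Formulation

### A. Channel and FEC Model

We use the model of [1]. Path $i$ is a stationary two-state Markov process. It leaves the good state at rate $\mu_{g,i}>0$ and the bad state at rate $\mu_{b,i}>0$. It is therefore bad with probability $\pi_{b,i}=\mu_{g,i}/(\mu_{g,i}+\mu_{b,i})=1-\pi_{g,i}$. The paths are independent.

A block lasts $T$ seconds. A path with *load* $n$ sends packets at times $0,T/n,\dots,(n-1)T/n$, and a packet is received iff the path is good at that time. Let $Y_i(n)$ be the number of packets received, and let $q_i(n,k)=\mathbb P\{Y_i(n)=k\}$. The block is recovered iff at least $K$ packets are received.

### B. Rate Allocation Problem

A path of bandwidth $W_i$ carries at most $B_i=\lfloor W_iT\rfloor$ packets per block. An *allocation* is an integer vector $\mathbf N$ with $0\le N_i\le B_i$ and $\sum_iN_i=N$. We assume that one exists. The goal is to minimize

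$$P_E(\mathbf N)=\mathbb P\{S<K\},\qquad S=\sum_{i=1}^LY_i(N_i).$$

The minimum is denoted by $P_E^{opt}$.

**Definition I.** An instance is *$\kappa$-regular* if $K/N\ge1/\kappa$ and all the numbers $\mu_{g,i}T$ and $\mu_{b,i}T$ lie in $[1/\kappa,\kappa]$.

This condition does not restrict $L$, $N/L$, the bandwidths, or the number of distinct paths. It holds for a fixed $\kappa$ in the asymptotic setting of [1]. It is assumed throughout, except in Lemma I and Theorem III.

The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Logarithms are natural unless a base is shown.

## III. Probability Distribution of Received Packets

We consider one path and drop its index. Let $x$ be the fraction of $[0,T]$ spent in the bad state, and let $\Xi$ be the number of state changes in $[0,T]$. Comparing each packet with the interval of length $T/n$ that follows it gives

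$$|Y(n)-n(1-x)|\le\Xi. \tag{1}$$

The continuous approximation of [1] ignores this difference. We work instead with

$$\Psi(\lambda,n)=-\log\mathbb E\{e^{-\lambda Y(n)}\},\qquad \Delta(\lambda,n)=\Psi(\lambda,n)-\Psi(\lambda,n-1).$$

We call $\Delta(\lambda,n)$ the *gain* of the $n$-th packet. Adding a packet changes the spacing of all the others, so the following property needs proof.

**Lemma I.** For all positive transition rates and all $\lambda>0$, the gain $\Delta(\lambda,n)$ is strictly decreasing in $n\ge1$.

The next lemma describes the distribution of $Y(n)$ uniformly in $n$.

**Lemma II.** For every $n\ge1$:

1. $q(n,0)\ge c$, $q(n,n)\ge c$, and $c/n\le q(n,k)\le C/n$ for $0<k<n$.
2. There is an entire function $\varphi$, bounded by $C$ on the disk of radius 2 about the origin, such that $q(n,k)=\varphi(k/n)/n$ for $0<k<n$.
3. Changing $\log\mu_g$ and $\log\mu_b$ by at most $\delta$, within the regular range, changes every $\log q(n,k)$ by at most $C\delta$.
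4. $\mathbb E\{\Xi\mid\Xi\ge1\}\le C$, and $\mathbb P\{Y(n)=k\mid\Xi\ge1\}\le C/n$ for all $k$.

The *tilted* distribution of $Y(n)$ gives $k$ the probability $q(n,k)e^{-\lambda k+\Psi(\lambda,n)}$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ when all paths are tilted independently with the same $\lambda$.

Since $\tilde{\mathbb E}\{Y(n)\}\le ne^{-\lambda}/q(n,0)$, we can fix an integer $\lambda_0=\lambda_0(\kappa)$ at which $\tilde{\mathbb E}\{Y(n)\}\le n/(2\kappa)$ for all $n$. For $0<\lambda\le\lambda_0$ and $n\ge1$, define

$$\ell=\lceil1/\lambda\rceil,\qquad s=\min\{n,\ell\},\qquad p=s/n,\qquad\phi(t)=\tilde{\mathbb E}\{e^{\mathrm itY(n)}\}.$$

Note that $1\le\lambda\ell\le C$. Roughly, the tilted variable is nonzero with probability of order $p$, and is then of order $s$.

**Lemma III.** Under the tilted distribution:

1. The variance of $Y(n)$ lies between $cps^2$ and $Cps^2$. Its third absolute central moment is at most $Cps^3$.
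2. $|\phi(t)|\le\exp(-cp\min\{1,s^2t^2\})$ for $t\in[-\pi,\pi]$.
3. There is $c_1=c_1(\kappa)\in(0,1)$ such that $\log\phi$ is analytic, with $|\log\phi|\le p$, on the complex disk $|t|\le2c_1/s$.

Lemmas I–III are proved in Appendices A–C.

## IV. Performance Analysis of FEC on Multiple Paths

### A. Any Number of Paths

Undoing the tilt gives the identity

$$P_E(\mathbf N)=\exp\Big(\lambda(K-1)-\sum_i\Psi_i(\lambda,N_i)\Big)\,\Gamma(\mathbf N), \tag{2}$$

where $\Gamma(\mathbf N)=\tilde{\mathbb E}\{e^{-\lambda(K-1-S)};\,S<K\}\le1$. Let $V=\sum_ip_is_i^2$, where the sum is over the paths with nonzero load.

**Lemma IV.** For every allocation $\mathbf N$, there is $\lambda\in\{1/N,2/N,\dots,\lambda_0\}$ such that

$$\Gamma(\mathbf N)\ge\frac{c}{1+\sqrt V/\ell}\ge\frac{c}{1+\sqrt L}. \tag{3}$$

The proof is in Appendix D. In view of (2) and (3), a good allocation should make $\sum_i\Psi_i(\lambda,N_i)$ large.

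**Definition II.** An allocation is *water-filling at $\lambda$* if there is a level $\nu$ such that, on every path, $\Delta_i(\lambda,n)\ge\nu$ for $1\le n\le N_i$ and $\Delta_i(\lambda,n)\le\nu$ for $N_i<n\le B_i$.

By Lemma I, these allocations are exactly the maximizers of $\sum_i\Psi_i(\lambda,N_i)$. They are obtained by selecting the $N$ largest gains.

### B. A Large Number of Paths

As in [1], let there be $J$ types of paths, with $\gamma_jL$ paths of type $j$, and let $N=n_0L$ and $K=k_0L$. The transition rates, $T$, the finite limits $B_j$, the proportions $\gamma_j>0$ and the numbers $0<k_0<n_0$ are fixed. The number $L$ grows through values for which all these counts are integers.

The *profile* $\mathbf z$ of an allocation records the fraction $z_{j,n}$ of all paths that have type $j$ and load $n$, for $0\le n\le B_j$. It lies in the polytope

$$\mathcal Z=\Big\{\mathbf z\ge0:\ \sum_nz_{j,n}=\gamma_j\ \text{for all } j,\quad\sum_{j,n}nz_{j,n}=n_0\Big\}.$$

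Define

$$\Phi(\lambda,\mathbf z)=\sum_{j,n}z_{j,n}\Psi_j(\lambda,n)-\lambda k_0,\qquad I(\mathbf z)=\max_{\lambda\ge0}\Phi(\lambda,\mathbf z),\qquad u^\star=\max_{\mathbf z\in\mathcal Z}I(\mathbf z).$$

The function $\Phi$ is strictly concave in $\lambda$ and has negative slope at $\lambda_0$. Its maximizer $\lambda(\mathbf z)\in[0,\lambda_0]$ is therefore unique and continuous in $\mathbf z$. The function $I$ is continuous and convex. Linear programming duality and Lemma I give

$$u^\star=\max_{\lambda\ge0}\ \min_{\nu\in\mathbb R}\Big[\nu n_0-\lambda k_0+\sum_{j=1}^J\gamma_j\sum_{n=1}^{B_j}\big(\Delta_j(\lambda,n)-\nu\big)^+\Big]. \tag{4}$$

We have $u^\star>0$ iff some profile delivers more than $k_0$ packets per path on average. Let $\mathcal Z^\star$ be the set of maximizers of $I$. When $I(\mathbf z)>0$, put

$$\sigma^2(\mathbf z)=-\partial_\lambda^2\Phi(\lambda(\mathbf z),\mathbf z),\qquad A(\mathbf z)=\frac1{(e^{\lambda(\mathbf z)}-1)\sqrt{2\pi\sigma^2(\mathbf z)}}.$$

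**Theorem I.** In the setting of this subsection, assume that $u^\star>0$, and let $A^\star=\min_{\mathcal Z^\star}A$.

1. As $L\to\infty$,
$$P_E^{opt}=(1+o(1))\,\frac{A^\star}{\sqrt L}\,e^{-u^\star L}.$$
This is attained by water-filling allocations whose profile does not depend on $L$.
2. For all sufficiently large $L$, every allocation that minimizes $P_E$ has its profile $\mathbf z$ in $\mathcal Z^\star$, and is water-filling at $\lambda(\mathbf z)$.

The proof is in Appendix E.

**Remark I.** Part 2 has no error term. For large $L$, the optimal loads within a type differ by at most one packet. If $\mathcal Z^\star$ is a single point, the theorem gives the exact optimum, which is unique up to permutations within types.

To compare with [1], let $\alpha=1-k_0/n_0$ and $h_j(\theta)=\theta\alpha-\log\mathbb E\{e^{\theta x_j}\}$. Let $\theta_j$ maximize $h_j$ over $\theta\ge0$. The exponent and the type shares of [1, Theorem II] are

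$$u^{c}=\sum_j\gamma_jh_j(\theta_j),\qquad\eta_j^\star=\frac{\gamma_j\theta_j}{\sum_m\gamma_m\theta_m}.$$

**Corollary I.** Under the assumptions of Theorem I, $u^\star<u^c$. Now fix the transition rates, $T$, the $\gamma_j$ and $\alpha\in(\min_j\pi_{b,j},1)$. Let $n_0\to\infty$ with $B_j\ge\lceil\eta_j^\star n_0/\gamma_j\rceil$. Then $u^\star\to u^c$, and the share of packets given to type $j$ by any profile in $\mathcal Z^\star$ tends to $\eta_j^\star$.

The proof is in Appendix F. Thus the exponent of [1] is approached, but never attained, by the packet-level system.

**Remark II.** A path with $B_j\ge1$ is used if $\Delta_j(\lambda,1)=-\log(\pi_{b,j}+\pi_{g,j}e^{-\lambda})$ exceeds $\nu$, and is unused if this gain is below $\nu$. The quality threshold found in [1] therefore persists, but it need not be at $\pi_{b,j}=\alpha$. For example, if type 1 has strictly the smallest $\pi_b$ and $n_0\le\gamma_1$, no other type is used.

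## V. Near-Optimal Rate Allocation

We now return to arbitrary instances. Arithmetic operations, comparisons, rounding, exponentials and logarithms of real numbers are counted at unit cost. As in [1], running time is measured against $N$ and $L$. All the $q_i(n,k)$, and $P_E$ for any given allocation, can be computed in polynomial time by recursion and convolution.

**Theorem II.** Fix $\kappa$. Given a $\kappa$-regular instance and $0<\epsilon\le1/2$, a deterministic algorithm finds an allocation $\hat{\mathbf N}$ with

$$P_E(\hat{\mathbf N})\le(1+\epsilon)P_E^{opt}$$

in $2^{C\log^4(1/\epsilon)}\mathrm{poly}(N,L)$ operations. The degree of the polynomial depends on neither $\kappa$ nor $\epsilon$.

The choice $\epsilon=\frac12\exp(-(\log NL)^{1/5})$ gives a polynomial-time algorithm whose ratio tends to 1 as $NL\to\infty$.

### A. Construction

Put

$$d=\Big\lceil C_0\log\frac{\log(3NL)}{\epsilon}\Big\rceil,\qquad\delta=2^{-d},\qquad r=d^2,\qquad M=C_1d,\qquad H=C_2d^2.$$

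The large integers $C_1,C_2,C_0$ depend on $\kappa$ and are chosen in this order. In particular, $\log(3NL)\le2^d$.

A *frame* $(\lambda,\mathcal H,\bar n)$ consists of:

- a tilt $\lambda\in\{1/N,\dots,\lambda_0\}$;
- a set $\mathcal H$ of at most $H$ paths, called the *head*;
- an integer $0\le\bar n\le\min\{N,M\ell\}$, with $\bar n=0$ unless $|\mathcal H|=H$.

A load $n$ outside the head is *light* if $1\le n\le\bar n$, and *heavy* if $n>M\ell$. An allocation *fits* the frame if $\bar n\le N_i\le M\ell$ on the head and every other load is zero, light or heavy.

For each $\lambda$, every allocation fits some frame. Among the paths with $N_i\le M\ell$, take the $H$ with the largest loads as the head, and let $\bar n$ be the smallest of these loads. If there are fewer than $H$ such paths, take all of them and let $\bar n=0$.

Light loads (class $a=1$) and heavy loads (class $a=2$) need different expansions. Let $\bar s=\min\{\bar n,\ell\}$, $\rho=e^{-\lambda/2}$ and $w=e^{-\lambda+\mathrm it}$, and define

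$$\xi_1=\frac{\mathrm i\bar st}{c_1},\qquad\xi_2=\frac{w-\rho^2}{\rho(1-w)}.$$

The *weight* of a load is $\omega=ps^2/\bar s^2$ if it is light, and $\omega=p$ if it is heavy. In both cases, $N^{-3}\le\omega\le1$.

**Lemma V.** For real $t$, we have $|\xi_2|\le\min\{1,\ell|t|\}$. For a load of class $a$, let $b_1,b_2,\dots$ be the real Taylor coefficients of $\log\phi$ in the variable $\xi_a$ at 0. Then $|b_1|\le C$, and $|b_j|\le C\omega$ for $j\ge2$. Moreover,

$$\Big|\log\phi-\sum_{j=1}^rb_j\xi_a^j\Big|\le Cr\delta\,\omega\,|\xi_a|^2\qquad\text{for }|\xi_a|\le1.$$

A few additive quantities therefore summarize all the paths outside the head. This makes dynamic programming possible.

**Lemma VI.** For each frame, one can compute in $2^{O(d^3)}\mathrm{poly}(N,L)$ operations a list of load assignments to the paths outside $\mathcal H$, with the following property. If $\mathbf N$ fits the frame, then replacing its loads outside $\mathcal H$ by some member of the list gives an allocation $\mathbf N'$ such that

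$$\Big|\sum_i\Psi_i(\lambda,N_i')-\sum_i\Psi_i(\lambda,N_i)\Big|\le\delta,\qquad|\Gamma(\mathbf N')-\Gamma(\mathbf N)|\le\frac{Cd^3\delta\log(3N)}{1+\sqrt V/\ell}.$$

Here $V$ is computed for $\mathbf N$.

The denominator is the same as in (3), which is why the error is relative. It remains to choose the head and its loads without trying $(NL)^H$ possibilities.

**Lemma VII.** Fix the loads outside a set of at most $H$ paths. In $2^{O(d^4)}\mathrm{poly}(N,L)$ operations, one can find a completion to an allocation whose $P_E$ is at most $1+C\delta$ times that of the best completion, or report that none exists.

Lemmas V–VII are proved in Appendices G–I.

For a given $\lambda$, call a path *wide* if $B_i\ge M\ell$, and *narrow* otherwise. Divide the range of $(\log\mu_g,\log\mu_b)$ into squares of side $\delta$. The wide paths in a square form one *group*, and the narrow paths form another. The candidate set $\mathcal C_\lambda$ contains the $H$ paths with the smallest $B_i$ from each wide group, and the $H$ paths with the largest $B_i$ from each narrow group. Groups with fewer than $H$ paths are included whole.

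The algorithm has three steps.

1. *For every frame with $\mathcal H\subseteq\mathcal C_\lambda$, compute the list of Lemma VI.*
2. *Complete each member of each list by Lemma VII.*
3. *Evaluate $P_E$ for the resulting allocations, and return the best.*

Appendix J shows that this algorithm satisfies Theorem II.

### B. The Need for a Regularity Condition

**Theorem III.** Allow arbitrary positive rational transition rates, written in binary, and let $N$ be written in unary. Unless P = NP, no polynomial-time algorithm always finds an allocation with $P_E\le2^LP_E^{opt}$, even if $K\ge N/2$.

The proof is in Appendix K.

## VI. Conclusion

We have analyzed rate allocation over Gilbert–Elliott paths at the packet level. For fixed types with finite bandwidths and a positive exponent, the optimum is a water-filling allocation for all large $L$, and its loss probability is known up to a factor $1+o(1)$. For regular instances of any size, the optimum can be approximated efficiently to any relative accuracy. Our constants are large, so Theorem II is a complexity result and not a practical procedure. Whether the dependence on $1/\epsilon$ can be made polynomial remains open.

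## Appendix A: Proof of Lemma I

Let $m=(\mu_g+\mu_b)T$. Let $F_n(\tau)=\log\mathbb E\{e^{-\lambda Y}\}$ for $n$ packets with spacing $\tau/(\mu_g+\mu_b)$, so that $\Psi(\lambda,n)=-F_n(m/n)$.

In $L^2(\pi)$, use the orthonormal basis $e_0=1$, $e_1=(\mathbf 1_{bad}-\pi_b)/\sqrt{\pi_g\pi_b}$. The transition operator between packets is $R=\mathrm{diag}(1,e^{-\tau})$. Multiplication by $e^{-\lambda\mathbf 1_{good}}$ is a symmetric positive definite matrix $D$, with $D_{01}=\sqrt{\pi_g\pi_b}(1-e^{-\lambda})>0$. With $G=R^{1/2}DR^{1/2}$,

$$e^{F_n(\tau)}=(G^n)_{00}=\sum_{\substack{\sigma\in\{0,1\}^{n+1}\\ \sigma_0=\sigma_n=0}}e^{-\tau\sum_k\sigma_k}\prod_{k=1}^nD_{\sigma_{k-1}\sigma_k}. \tag{5}$$

All terms are positive, so $F_n$ is convex in $\tau$. Also, $G$ is positive definite and $e_0$ is not an eigenvector of it. The Cauchy–Schwarz inequality therefore gives

$$F_{n-1}(\tau)+F_{n+1}(\tau)>2F_n(\tau). \tag{6}$$

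Let $y_n=-F_n'(\tau)$ and $t_k=(G^k)_{01}/(G^k)_{00}$. Differentiating (5) gives

$$y_n=\sum_{k=1}^{n-1}f(k,n-k),\qquad f(k,l)=\frac{t_kt_l}{1+t_kt_l}.$$

We have $t_{k+1}=(G_{01}+G_{11}t_k)/(G_{00}+G_{01}t_k)$. This map is increasing because $\det G>0$, and $t_0=0<t_1$. Hence $t_k$ increases with $k$, and $f$ increases in both arguments. It follows that

$$f(k,n-k)\le\tfrac{n-k}nf(k,n+1-k)+\tfrac knf(k+1,n-k).$$

Summing over $k$ gives $y_n\le\frac{n-1}ny_{n+1}$. Thus $y_n/n$ is nondecreasing in $n$.

For $n\ge2$, take tangent lines at $\tau=m/n$ and apply (6):

$$F_{n+1}\Big(\frac m{n+1}\Big)+F_{n-1}\Big(\frac m{n-1}\Big)\ge F_{n+1}(\tau)+F_{n-1}(\tau)+\tau\Big(\frac{y_{n+1}}{n+1}-\frac{y_{n-1}}{n-1}\Big)>2F_n\Big(\frac mn\Big).$$

For $n=1$, the functions $F_0$ and $F_1$ do not depend on $\tau$, so (6) at $\tau=m/2$ suffices. ∎

## Appendix B: Proof of Lemma II

Scale time so that $T=1$, and let $m=\mu_g+\mu_b$. Between consecutive packets, the state switches from good to bad with probability $a=\pi_b(1-e^{-m/n})$. It switches from bad to good with probability $b=\pi_g(1-e^{-m/n})$. We have $a,b\in[c/n,\kappa/n]$ and $1-a,1-b\ge e^{-\kappa/n}$.

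**Parts 1 and 2.** The loss patterns with no switch or one switch give the lower bounds.

Suppose that a pattern has $k$ good packets in $j$ runs and $n-k$ bad packets in $j'$ runs. Its probability is the product of an initial probability, $j+j'-1$ factors from $\{a,b\}$, and $(1-a)^{k-j}(1-b)^{n-k-j'}$. Hence, for $0<k<n$,

$$q(n,k)=(1-a)^k(1-b)^{n-k}\sum_{j,j'=1}^n\beta_{jj'}\binom{k-1}{j-1}\binom{n-k-1}{j'-1}, \tag{7}$$

where $0\le\beta_{jj'}\le C(C/n)^{j+j'-1}$ does not depend on $k$.

The right side of (7) is an entire function of $k$. For complex $|k|\le2n$, the prefactor is bounded by $C$. The two binomial coefficients are bounded by $(3n)^{j-1}/(j-1)!$ and $(3n)^{j'-1}/(j'-1)!$. The whole expression is thus at most $C/n$ in modulus, which proves both parts.

**Part 3.** Differentiate with respect to $\log\mu_g$ or $\log\mu_b$. The logarithms of $\pi_g,\pi_b,a,b$ have derivatives $O(1)$. Those of $1-a$ and $1-b$ have derivatives $O(1/n)$. The log-probability of a pattern therefore has derivative $O(j+j')$. This settles $k=0$ and $k=n$. For other $k$, the bound $C/n$ on (7) remains valid with an extra factor $j+j'$ in the sum. Now divide by $q(n,k)\ge c/n$.

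**Part 4.** We have $\mathbb P\{\Xi\ge1\}\ge1-e^{-1/\kappa}$ and $\mathbb E\{\Xi\}\le\kappa$. Part 1 covers $0<k<n$. If $Y(n)\in\{0,n\}$ and $\Xi\ge1$, then either two changes occur between consecutive packets, or a change occurs after the last packet. This has probability at most $n(\kappa/n)^2+\kappa/n$. ∎

## Appendix C: Proof of Lemma III

By Lemma II, $1\le e^{\Psi}\le C$, and each of the values $0,\dots,s$ has tilted probability at least $c/n$. The tilted distribution is therefore a mixture in which the uniform distribution on $\{0,\dots,s\}$ has weight $cp$. This gives the lower bound on the variance.

Let $U,U'$ be independent and uniform on $\{0,\dots,s\}$, with characteristic function $\chi$. If $2\pi/(s+1)\le|t|\le\pi$, then $|\chi(t)|\le\pi/((s+1)|t|)\le1/2$. For smaller $|t|$,

$$1-|\chi(t)|^2=\mathbb E\{1-\cos t(U-U')\}\ge\tfrac{2t^2}{\pi^2}\,\mathbb E\big\{(U-U')^2;\,|U-U'|\le\tfrac{s+1}2\big\}\ge cs^2t^2.$$

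Part 2 follows from $|\phi|\le1-cp(1-|\chi|)$.

If $n>\ell$, Lemma II gives

$$\sum_{k\ge1}q(n,k)e^{-\lambda k/2}\le\frac C{\lambda n}+e^{-\lambda n/2}\le Cp. \tag{8}$$

Hence $\tilde{\mathbb E}\{e^{Y/(2s)};Y>0\}\le Cp$. This bound is trivial when $n\le\ell$. It implies the upper bounds in part 1. For complex $|t|\le1/(4s)$, it also gives

$$|\phi(t)-1|\le\tilde{\mathbb E}\{|t|Ye^{|t|Y}\}\le Cps|t|.$$

Choose $c_1\le1/8$ so small that this is at most $p/2$ for $|t|\le2c_1/s$. Part 3 follows. ∎

## Appendix D: Proof of Lemma IV

At $\lambda_0$ we have $\tilde{\mathbb E}\{S\}\le K/2$, so $\tilde{\mathbb P}\{S<K\}\ge1/2$. Let $\lambda$ be the smallest grid point at which the latter inequality holds. If $\lambda=1/N$, then $\Gamma\ge1/(2e)$ and we are done.

Otherwise, $\tilde{\mathbb P}\{S\ge K\}\ge1/(2e)$, because one grid step changes every probability by a factor of at most $e$. Let $\sigma^2$ be the tilted variance of $S$. By Lemma III, $cV\le\sigma^2\le CV$. Chebyshev's inequality gives $|K-1-\tilde{\mathbb E}\{S\}|\le3\sigma$, and then

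$$\tilde{\mathbb P}\{K-1-5\sigma\le S<K\}\ge1/4. \tag{9}$$

We use the Berry–Esseen theorem [15]. It states that the distribution function of a sum of independent variables differs from the matching normal one by at most an absolute constant times $\sigma^{-3}$ times the sum of the third absolute central moments. Here this error is at most $C\ell/\sigma$.

Let $C'$ be a large constant. If $\sigma\ge C'\ell$, the interval $(K-1-C'\ell,K-1]$ lies within $4\sigma$ of the mean. Its probability is at least $(cC'-C)\ell/\sigma\ge\ell/\sigma$, so $\Gamma\ge e^{-C'\lambda\ell}\ell/\sigma\ge c\ell/\sigma$. If $\sigma<C'\ell$, then (9) gives $\Gamma\ge c$. The second inequality in (3) follows from $V\le L\ell^2$. ∎

## Appendix E: Proof of Theorem I

**Sketch of the proof:** We first find the asymptotics of $P_E$ uniformly over profiles. This forces the exponent of an optimal profile to be within $o(1/L)$ of $u^\star$. Convexity of $I$ then forces equality.

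**Proof:** In this appendix, constants may depend on all the fixed data.

*1) Asymptotics for a profile.* Consider allocations with $I(\mathbf z)\ge u^\star/2$. On this compact set of profiles, $\lambda(\mathbf z)$ and $\sigma^2(\mathbf z)$ are bounded above and away from zero. Tilt by $\lambda=\lambda(\mathbf z)$. Then $S$ has mean $K$ and variance $L\sigma^2(\mathbf z)$, and

$$P_E=e^{-LI(\mathbf z)}\sum_{k\ge1}e^{-\lambda k}\,\tilde{\mathbb P}\{S=K-k\}.$$

At least $N/\max_jB_j$ paths are used. By Lemma III, the characteristic function of $S$ is at most $e^{-cLt^2}$ in modulus on $[-\pi,\pi]$. Near zero, its logarithm is $\mathrm iKt-L\sigma^2t^2/2+O(L|t|^3)$. By Fourier inversion, $\sqrt{2\pi L\sigma^2}\,\tilde{\mathbb P}\{S=K-k\}$ is uniformly bounded and tends to 1 for each fixed $k$. Thus, uniformly over these profiles,

$$P_E=(1+o(1))A(\mathbf z)L^{-1/2}e^{-LI(\mathbf z)}. \tag{10}$$

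*2) Structure of $\mathcal Z^\star$.* Any $\mathbf z\in\mathcal Z^\star$ maximizes $\Phi(\lambda(\mathbf z),\cdot)$ over $\mathcal Z$. By complementary slackness, there is $\nu$ such that $z_{j,n}>0$ only if $n$ maximizes $\Psi_j(\lambda(\mathbf z),n)-\nu n$. By Lemma I, an allocation with profile $\mathbf z$ is water-filling, and each type uses one load or two consecutive loads.

Now take $\mathbf z\in\mathcal Z^\star$ with $A(\mathbf z)=A^\star$. Write it as a convex combination of vertices of $\mathcal Z$ with positive coefficients. Since $\Phi$ is affine in $\mathbf z$, each of these vertices lies in $\mathcal Z^\star$ and has the same maximizing $\lambda$. One of them, $\mathbf z^\star$, has $\sigma^2(\mathbf z^\star)\ge\sigma^2(\mathbf z)$, and so $A(\mathbf z^\star)=A^\star$.

A vertex has at most $J+1$ nonzero coordinates. Hence at most one type is split in $\mathbf z^\star$, and it is split between consecutive loads. Since $N$ and the $\gamma_jL$ are integers, $L\mathbf z^\star$ is integral. Thus $\mathbf z^\star$ is the profile of an allocation for every admissible $L$.

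*3) The minimum probability.* Let $\mathbf z_L$ be the profile of any optimal allocation. By (2) and (3), $P_E^{opt}\ge cL^{-1/2}e^{-LI(\mathbf z_L)}$. Comparison with (10) for $\mathbf z^\star$ shows that $I(\mathbf z_L)\to u^\star$. All limit points of $\mathbf z_L$ then lie in $\mathcal Z^\star$, so $A(\mathbf z_L)\ge A^\star-o(1)$. Applying (10) to both profiles gives

$$1\ge\frac{P_E^{opt}}{P_E(\mathbf z^\star)}\ge(1-o(1))\,e^{L(u^\star-I(\mathbf z_L))}.$$

This proves part 1. It also shows that $L(u^\star-I(\mathbf z_L))\to0$.

*4) Exact optimality.* For each support that occurs in $\mathcal Z$, fix one point of $\mathcal Z$ with that support. This is a finite family, independent of $L$. Let $\mathbf y$ be its member with the same support as $\mathbf z_L$.

The nonzero coordinates of $\mathbf z_L$ are at least $1/L$, and those of $\mathbf y$ are at most 1. Hence $\mathbf z_L=\frac1L\mathbf y+(1-\frac1L)\mathbf v$ for some $\mathbf v\in\mathcal Z$. By convexity,

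$$u^\star-I(\mathbf y)\le L\,(u^\star-I(\mathbf z_L))\to0.$$

The left side takes finitely many values, so $I(\mathbf y)=u^\star$ for large $L$. Since the supports agree, we can also write $\mathbf y=t\mathbf z_L+(1-t)\mathbf v'$ with $t>0$ and $\mathbf v'\in\mathcal Z$. Convexity now gives $I(\mathbf z_L)=u^\star$. Together with step 2, this proves part 2. ∎

## Appendix F: Proof of Corollary I

Shift all sending times on a path by an independent offset, uniform on $[0,T/n)$. By stationarity, the distribution of $Y_j(n)$ is unchanged. Given the trajectory of the path, its mean is now $n(1-x_j)$, which is non-integral with positive probability. Jensen's inequality is therefore strict:

$$\Psi_j(\lambda,n)-\lambda n(1-\alpha)<h_j(\lambda n)\qquad(n\ge1,\ \lambda>0).$$

Take $\mathbf z\in\mathcal Z^\star$, and let $\lambda=\lambda(\mathbf z)$ and $\eta_j=\sum_nnz_{j,n}/n_0$. Since $h_j$ is concave,

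$$u^\star<\sum_{j,n}z_{j,n}h_j(\lambda n)\le\sum_j\gamma_jh_j(\lambda n_0\eta_j/\gamma_j)\le u^c. \tag{11}$$

For the limit, take $\lambda'=\sum_j\gamma_j\theta_j/n_0$. Give type $j$ the mean load $\theta_j/\lambda'=\eta_j^\star n_0/\gamma_j$ by mixing the floor and the ceiling of this number. By (1), $\lambda'Y_j\to\theta_j(1-x_j)$ almost surely as $n_0\to\infty$. By bounded convergence, the corresponding value of $\Phi$ tends to $u^c$. Hence $u^\star\to u^c$.

Each $h_j$ is strictly concave and tends to $-\infty$ as $\theta\to\infty$. Thus (11) forces $\lambda n_0\eta_j/\gamma_j\to\theta_j$ for every $j$. Since $\sum_j\eta_j=1$, we get $\eta_j\to\eta_j^\star$. ∎

## Appendix G: Proof of Lemma V

*Light loads.* Here $s\le\bar s$. Part 3 of Lemma III and Cauchy's estimate give $|b_j|\le p(s/(2\bar s))^j$. Thus $|b_1|\le1$, and $|b_j|\le2^{-j}\omega$ for $j\ge2$. The remainder is at most $2^{-r}\omega|\xi_1|^2$.

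*The variable $\xi_2$.* The map $w\mapsto\xi_2$ is a Möbius transformation of the disk $|w|\le\rho$ onto the unit disk, and $\xi_2$ is an affine function of $1/(1-w)$. For real $t$, we therefore have $|\xi_2|\le1$. Also, $|\xi_2|\le\rho|t|/(1-\rho^2)\le|t|/\lambda\le\ell|t|$.

*Heavy loads.* Here $p<1/M$ and $\lambda n\ge M\ge4d$. Put $g(w)=\sum_{k\ge1}q(n,k)w^k/q(n,0)$. By (8), $|g|\le Cp\le1/8$ on $|w|\le\rho$, provided that $C_1$ is large. Hence

$$\log\phi=\log(1+g(w))-\log(1+g(\rho^2))$$

is analytic and bounded by $Cp$ on $|\xi_2|\le1$. This gives $|b_j|\le Cp$ for all $j$.

Let $\varphi_d$ be the Taylor polynomial of degree $d-1$ of the function $\varphi$ in Lemma II. Its $j$-th coefficient is at most $C2^{-j}$ in modulus. So $|\varphi-\varphi_d|\le C\delta$ on $[0,1]$. For $k\ge n$, we have $|\varphi_d(k/n)|\le Ce^{dk/n}\le Ce^{\lambda k/4}$. Define

$$g_d(w)=\frac1{n\,q(n,0)}\sum_{k\ge1}\varphi_d(k/n)w^k.$$

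Since $\sum_{k\ge1}k^jw^k$ is a polynomial of degree $j+1$ in $1/(1-w)$, the function $g_d$ is a polynomial of degree at most $d$ in $\xi_2$. On $|w|\le\rho$,

$$|g-g_d|\le\frac{C\delta}n\sum_{k\ge1}e^{-\lambda k/2}+\frac Cn\sum_{k\ge n}e^{-\lambda k/4}+Ce^{-\lambda n/2}\le Cp\delta.$$

In particular, $|g_d|\le Cp\le1/4$ for large $C_1$.

Replace $\log(1+g)$ by the first $d$ terms of the series for $\log(1+g_d)$. This writes $\log\phi$ as a polynomial in $\xi_2$ of degree at most $d^2=r$, plus an analytic error bounded by $Cp\delta$. Every Taylor coefficient of the error is also bounded by $Cp\delta$. Hence $\log\phi-\sum_{j\le r}b_j\xi_2^j$ is at most $Crp\delta$ in modulus on the unit disk. It vanishes to order at least two at the origin, so the Schwarz lemma supplies the factor $|\xi_2|^2$. ∎

## Appendix H: Proof of Lemma VI

*1) The list.* Consider assignments of zero, light or heavy loads to the paths outside $\mathcal H$, within the bandwidth limits and of total at most $N$. Let $\Omega_a$ and $\beta_{a,j}$ be the sums of $\omega$ and $b_j$ over the loads of class $a$. The $b_j$ are computable in $\mathrm{poly}(N,r)$ operations by power series arithmetic.

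Each pair of a path and a load contributes to three *fine* sums, namely $\sum\Psi_i$, $\beta_{1,1}$ and $\beta_{2,1}$. It also contributes to at most $4r$ nonnegative *coarse* sums. These are the sums, within each class, of $\omega$ and of the positive and negative parts of $b_2,\dots,b_r$. All contributions are bounded by $C$. Round each of them down to a multiple of $\eta=\delta/(4LN^3)$.

Let $\delta'=\delta/\log_2(2L)$. The *key* of an assignment to a set of paths consists of its total load, its rounded fine sums, and the cell of each rounded coarse sum. The cells are $\{0\}$ and the intervals $[\eta e^{k\delta'},\eta e^{(k+1)\delta'})$ for $k\ge0$. Each coarse sum has $2^{O(d)}$ possible cells, so there are $2^{O(d^3)}\mathrm{poly}(N,L)$ keys.

Place the paths at the leaves of a balanced binary tree. At a leaf, keep all permitted loads. At an internal node, combine all pairs of assignments kept at the two children, discard totals above $N$, and keep one assignment per key. The list is the set kept at the root.

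By induction, every assignment at height $h$ has a kept representative with the same total load and the same rounded fine sums, whose rounded coarse sums are within a factor $e^{h\delta'}$ of its own. At the root, this factor is at most $e^\delta$. Rounding moves each sum by at most $L\eta$, and a nonzero $\Omega_a$ is at least $N^{-3}$. The representative $\mathbf N'$ of $\mathbf N$ therefore satisfies the claimed bound on $\sum\Psi_i$. It also satisfies, for $2\le j\le r$,

$$\tfrac12\Omega_a\le\Omega_a'\le2\Omega_a+1,\qquad|\beta'_{a,1}-\beta_{a,1}|\le\delta,\qquad|\beta'_{a,j}-\beta_{a,j}|\le C\delta(1+\Omega_a). \tag{12}$$

*2) Characteristic functions.* Let $\psi,\psi'$ be the tilted characteristic functions of the number of packets received outside $\mathcal H$ under $\mathbf N,\mathbf N'$. Let $\psi_{\mathcal H}$ be that of their common head. Put

$$R=\Omega_1\bar s^2+\Omega_2\ell^2=\sum_{i\notin\mathcal H}p_is_i^2,\qquad G(t)=R\min\{t^2,\ell^{-2}\}.$$

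We claim that, for $|t|\le\pi$,

$$|\psi_{\mathcal H}(t)|\,|\psi(t)-\psi'(t)|\le Cr\delta\,e^{-cG(t)}. \tag{13}$$

Suppose first that $\bar s|t|>c_1$. Then $\bar n>0$, so the head has $H$ paths, each with $s\ge\bar s$ and $p\ge1/M$. Lemma III gives $|\psi_{\mathcal H}|\le e^{-cH/M}\le\delta$, provided that $C_2$ is large. Since $s\le\ell$ on every path, Lemma III and (12) also give $|\psi|,|\psi'|\le e^{-cG}$. This proves (13) in the first case.

Suppose next that $\bar s|t|\le c_1$. Put $Q=\Omega_1\bar s^2t^2+\Omega_2\min\{1,\ell^2t^2\}$, so that $Q\ge G$. Lemma III and (12) give $|\psi|,|\psi'|\le e^{-cQ}$. Lemma V and (12) give

$$|\log\psi-\log\psi'|\le Cr\delta(1+Q),$$

where each logarithm is the sum of the logarithms for the individual paths. Using $|e^y-e^{y'}|\le|y-y'|\max\{|e^y|,|e^{y'}|\}$, we obtain $|\psi-\psi'|\le Cr\delta(1+Q)e^{-cQ}$. This implies (13).

*3) Inversion.* Summing the Fourier inversion formula over the values of $S$ below $K$ gives

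$$\Gamma(\mathbf N)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\psi_{\mathcal H}(t)\psi(t)e^{-\mathrm it(K-1)}}{1-e^{-\lambda+\mathrm it}}\,dt.$$

The denominator is at least $c(1/\ell+|t|)$ in modulus. Apply (13), split the integral at $|t|=1/\ell$, and use $\ell\le N$:

$$|\Gamma(\mathbf N')-\Gamma(\mathbf N)|\le Cr\delta\Big(\frac1{1+\sqrt R/\ell}+e^{-cR/\ell^2}\log(\pi\ell)\Big)\le\frac{Cr\delta\log(3N)}{1+\sqrt R/\ell}.$$

Finally, $V\le R+H\ell^2$, so $1+\sqrt V/\ell\le2\sqrt H(1+\sqrt R/\ell)$. Since $r\sqrt H\le Cd^3$, the lemma follows. ∎

## Appendix I: Proof of Lemma VII

**Sketch of the proof:** We cut the set of completions into polyhedral regions on which $P_E$ is nearly constant. We then find one integer point in each region.

**Proof:** Let $X$ and $Z$ count the packets received inside and outside the given set $\mathcal H$. No tilt is used here. Let $\tau$ be independent of $X$ and distributed as $K-1-Z$ given $Z<K$. Then

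$$P_E=\mathbb P\{Z<K\}\,\mathbb P\{X\le\tau\},\qquad\mathbb P\{X\le\tau\}\ge\mathbb P\{X=0\}\ge c^H.$$

It suffices to minimize $\mathbb P\{X\le\tau\}$ within an additive error $C\varepsilon$, where $\varepsilon=\delta c^H$. Let $m=\lceil1/\varepsilon\rceil$, and let $\tau_j$ be the $j/m$ quantile of $\tau$ for $1\le j\le m$. By monotonicity, $\mathbb P\{X\le\tau\}$ is within $\varepsilon$ of the average of the numbers $\mathbb P\{X\le\tau_j\}$.

*1) Equivalent completions.* Let $\vartheta=(\varepsilon/H)^2$. Partition the integers into cells: the negative integers, $\{0\}$, and the intervals $[(1+\vartheta)^k,(1+\vartheta)^{k+1})$ for $k\ge0$. Call two completions *equivalent* if each of the quantities

$$N_i\quad(i\in\mathcal H),\qquad\tau_j-\sum_{i\in\mathcal A}N_i\quad(j\le m,\ \mathcal A\subseteq\mathcal H)$$

lies in the same cell for both. We claim that equivalent completions $\mathbf N,\mathbf N'$ satisfy

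$$|\mathbb P\{X\le\tau_j\}-\mathbb P\{X'\le\tau_j\}|\le C\varepsilon. \tag{14}$$

Use the same trajectories for both completions. Condition on the set $\mathcal A\subseteq\mathcal H$ of paths that are good throughout the block, and on the set $\mathcal B\subseteq\mathcal H$ of paths that change state. The paths remain independent.

Put $y=\tau_j-\sum_{\mathcal A}N_i$ and $X_{\mathcal B}=\sum_{\mathcal B}Y_i(N_i)$, and define $y'$ and $X'_{\mathcal B}$ likewise. Let $n=\max_{\mathcal B}N_i$, with $n=0$ if $\mathcal B$ is empty. We must compare the events $\{X_{\mathcal B}\le y\}$ and $\{X'_{\mathcal B}\le y'\}$.

If $y<0$, both events are impossible. If $y\ge2Hn$, both are certain. Otherwise, $|y-y'|\le2\vartheta Hn$, and $|N_i-N_i'|\le\vartheta n$ on $\mathcal B$. If $2\vartheta Hn<1$, these integer differences vanish and the events coincide. We may therefore assume that $1/n\le2\vartheta H$.

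If $N_i\ne N_i'$ for some $i\in\mathcal B$, then $\vartheta n\ge1$. So (1) gives, for all $i\in\mathcal B$,

$$|Y_i(N_i)-Y_i(N_i')|\le3\vartheta n\,\Xi_i.$$

By part 4 of Lemma II and Markov's inequality, $\sum_{\mathcal B}\Xi_i\le H/\sqrt\vartheta$ except with probability $C\sqrt\vartheta$. When this bound holds, the two events can differ only if $|X_{\mathcal B}-y|\le5\varepsilon n$. Apply part 4 of Lemma II to a path in $\mathcal B$ with load $n$. The last event then has probability at most $C(10\varepsilon n+1)/n\le C\varepsilon$. This proves (14).

*2) Enumeration.* The equivalence classes are cut out by $2^{O(H)}$ hyperplanes with 0–1 coefficients and half-integer offsets. In dimension at most $H$, these hyperplanes form $2^{O(H^2)}$ regions.

Kannan's algorithm [16] finds an integer point of a rational polyhedron in dimension $H$, or reports that there is none, in time $H^{O(H)}$ times a polynomial in the input length. Insert the hyperplanes one at a time. After each insertion, use this algorithm to keep only the regions that contain a completion.

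We obtain one completion from every class. Evaluate $P_E$ for each and return the best. The cost is $2^{O(H^2)}\mathrm{poly}(N,L)$, and $H^2=O(d^4)$. ∎

## Appendix J: Proof of Theorem II

Take an optimal allocation, the tilt $\lambda$ given by Lemma IV, and a frame $(\lambda,\mathcal H,\bar n)$ that the allocation fits. We first move the head into $\mathcal C_\lambda$.

Suppose that $i\in\mathcal H\setminus\mathcal C_\lambda$. The group of $i$ has $H$ paths in $\mathcal C_\lambda$, and one of them, say $j$, is not in $\mathcal H$. Exchange the loads of $i$ and $j$, and replace $i$ by $j$ in the head. The bandwidth limits are respected:

- In a wide group, $N_i\le M\ell\le B_j$ and $N_j\le B_j\le B_i$.
- In a narrow group, $N_i\le B_i\le B_j$. The load $N_j$ cannot be heavy, so $N_j\le\bar n\le N_i\le B_i$.

After at most $H$ exchanges, we have an allocation $\mathbf N$ that fits a frame examined by the algorithm. By part 3 of Lemma II, every probability $\mathbb P\{S=k\}$ has changed by a factor of at most $e^{CH\delta}$. The same then holds for $P_E$ and, by (2), for $\Gamma$. The value of $V$ is unchanged. Hence $P_E(\mathbf N)\le e^{CH\delta}P_E^{opt}$, and (3) holds for $\mathbf N$ with a smaller $c$.

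Let $\mathbf N'$ be given by Lemma VI. By (2) and (3),

$$P_E(\mathbf N')\le e^\delta\big(1+Cd^3\delta\log(3N)\big)P_E(\mathbf N).$$

Since $\mathbf N'$ completes a member of the list, Lemma VII produces an allocation with $P_E\le(1+C\delta)P_E(\mathbf N')$. The overall ratio is at most $1+Cd^32^{-d}\log(3N)$. This is at most $1+\epsilon$ when $C_0$ is large.

For the running time, note that $|\mathcal C_\lambda|\le CH/\delta^2$. There are therefore $2^{O(d^3)}N^2$ frames, and the total cost is $2^{O(d^4)}\mathrm{poly}(N,L)$. Finally,

$$d^4\le C\log^4(1/\epsilon)+C(\log\log(3NL))^4,$$

and $2^{C(\log\log(3NL))^4}=O(NL)$. ∎

## Appendix K: Proof of Theorem III

We reduce from Vertex Cover, which is NP-complete [17]. Take a graph on $\{1,\dots,n\}$ with $n\ge8$, and a bound $t\le n$. Put $\zeta_v=v+2nv^2$ and $D=7\zeta_n$. For $u\ne v$, the sum $\zeta_u+\zeta_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$.

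Create one path for each vertex $v$ and one for each edge $uv$, with limits

$$B_v=3D+\zeta_v,\qquad B_{uv}=5D-\zeta_u-\zeta_v.$$

Consider a set of paths whose limits sum to $11D$. It has at most three members, so its $\zeta$ terms total less than $D$ in absolute value. It must then contain two vertex paths and one edge path, and the $\zeta$ terms must cancel. These sets are thus exactly the *triples* $\{u,v,uv\}$.

Let $N=\sum_iB_i-t$ and $K=N-11D+1$. Then $N\ge24D$, so $K\ge N/2$. Decoding fails iff at least $11D$ packets are lost. Put $T=1$ and $\theta=2^{-2L-3}$, and choose the rates so that

$$\pi_{b,i}=\theta^{B_i},\qquad\mu_{g,i}+\mu_{b,i}=\theta^{11D+1}.$$

This instance has polynomial size. Every allocation leaves at most $t$ paths below their limits. There are two cases.

- If these paths meet every triple, a failure requires either a change of state or a set of initially bad paths whose limits sum to more than $11D$. Then $P_E\le(L+2^L)\theta^{11D+1}$.
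- Otherwise, some triple is fully loaded, and decoding fails when its three paths stay bad. Then $P_E\ge\theta^{11D}/2$.

The second bound is at least $2^{L+1}$ times the first.

A vertex cover of size $t$ gives an allocation of the first kind, by removing one packet from each of its paths. Conversely, an allocation of the first kind gives a cover of size at most $t$, after each edge path is replaced by an endpoint. An algorithm with ratio $2^L$ would therefore return an allocation of the first kind iff such a cover exists. ∎
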